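# Infinitely Many Scenarios in Multilevel Risk-Averse Stochastic Programming: Independence from ZFC at Six Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein, Eskandani, and Fan proposed making a risk-averse multistage program time consistent by requiring each continuation of a plan to be optimal for its own recourse problem. They worked on finite probability spaces. This paper asks whether that restriction can be removed. We consider linear models with bounded data, bounded variables, and relatively complete recourse, under the average-value-at-risk or mean-semideviation measure.

On a finite scenario tree, a model is feasible whenever all its recourse problems have optimal solutions. For general distributions, we prove this statement for up to five stages. For six stages it is equivalent to the Lebesgue measurability of all $\Sigma^1_2$ sets, and so is independent of the ZFC axioms of set theory, if these are consistent. For seven or more stages it is equiconsistent with the existence of an inaccessible cardinal.

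The cause is that each stage after the third adds one level of the projective hierarchy. For $T\ge4$ stages and countably many scenarios, the possible strict sublevel sets of the optimal value, as a function of a parameter in $[0,1]$, are exactly the $\Sigma^1_{T-3}$ sets. It follows that there is a four-stage model whose optimal value cannot be consistently estimated from samples of its last-stage data. Every three-stage model with a known, finitely supported second-stage distribution does admit such an estimator.

## 1 Introduction

A decision maker who repeatedly applies one law-invariant risk measure to the remaining cost may come to reject a plan that was optimal earlier. Eckstein, Eskandani, and Fan (2016) addressed this difficulty through constraints: each stage optimizes only over continuations that the next stage finds optimal. The result is a multilevel optimization problem, in the tradition of the consistent planning of Strotz (1955). They proved it $\mathcal{NP}$-hard for three-stage linear models under average value at risk (AVaR) and mean semideviation (MSD).

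Their development assumes a finite probability space, and presents this as a simplification. In stochastic programming such an assumption is usually harmless. A finite tree stands in for a richer distribution, and measurable selection theorems extend the theory to the general case (Bertsekas and Shreve 1978). It is therefore natural to ask whether a finite multilevel model approximates anything. Can optimal recourse solutions still be assembled into a plan when there are infinitely many scenarios? Can the optimal value be recovered by sampling?

We answer both questions for bounded linear models with relatively complete recourse, under AVaR or MSD. Optimal recourse solutions, when they exist, can always be assembled if there are at most five stages. For six stages, ZFC can neither prove nor refute this, assuming it is consistent. From seven stages on, the assertion has the consistency strength of an inaccessible cardinal. Sampling fails sooner: when only the last-stage distribution is unknown and the earlier ones are finite, consistent estimation is always possible with three stages and can be impossible with four.

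Several earlier results are related. Peleg and Yaari (1973) showed that consistent plans may not exist because an optimum is not attained. In our six-stage examples, every recourse optimum is attained. For deterministic linear data, Jeroslow (1985) and Sugishita and Carvalho (2026a) located multilevel programs in the polynomial hierarchy, and Sugishita and Carvalho (2026b) classified the complexity of feasibility and attainment. All sets arising there are semilinear. Bolte et al. (2025) represented every proper lower semicontinuous function with closed domain by a smooth bilevel program, and remarked that bilevel minimization can also produce non-Borel sets.

Set-theoretic issues are known in control problems with general measurable data. The closest precedent is due to Maitra, Purves, and Sudderth (1990). They proved that the optimal return is measurable in all Borel gambling problems with negative, possibly unbounded utilities exactly when all $\Sigma^1_2$ sets are measurable. Prikry and Sudderth (2016) studied the measurability of values of parameterized games. Yu (2024) and Carassus and Ferhoune (2024) used determinacy axioms as sufficient conditions in minimax problems. Here the phenomenon occurs with polytopes, bounded linear costs, continuous data, and a single risk measure, and we find the exact horizon at which it begins.

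Our construction borrows three ideas. Opposed objectives simulate quantifiers, as in Jeroslow (1985). Branches of fixed cost hold a risk measure in a region where it is affine, as in Eckstein et al. (2016). A follower's solution set encodes a closed set, as in Bolte et al. (2025). The main new step is to encode an arbitrary closed set using only a stochastic linear program, while controlling the objectives of all earlier stages independently.

Section 2 formulates the model, and Section 3 bounds the complexity of its solution sets. Section 4 introduces an auxiliary class of deterministic multilevel programs, which Section 5 represents by AVaR and MSD models. Sections 6 and 7 derive the results on optimal values and feasibility, and Section 8 discusses their scope.

## 2 Risk Measures and General Problem Setting

### 2.1 Risk measures

Throughout, $\rho$ is a real-valued, law-invariant coherent risk measure on $\mathcal L^p[0,1]$ for some $1\le p<\infty$. We apply it to any bounded random variable through its distribution. Such a measure is norm continuous (Ruszczyński and Shapiro 2006). By passing to quantile functions, it is therefore continuous under convergence in distribution of uniformly bounded variables.

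We call $\rho$ *standard* if it is one of

$$\mathrm{MSD}_\gamma(Z)=\mathbb E Z+\gamma\,\mathbb E[Z-\mathbb EZ]_+,\qquad \gamma\in(0,1],$$

$$\mathrm{AVaR}_\alpha(Z)=\min_{\tau}\big\{\tau+\alpha^{-1}\mathbb E[Z-\tau]_+\big\},\qquad \alpha\in(0,1).\tag{1}$$

The minimum in (1) is attained at any $\tau$ with $\mathrm P\{Z>\tau\}\le\alpha\le\mathrm P\{Z\ge\tau\}$ (Rockafellar and Uryasev 2002).

### 2.2 Linear models and plans

Let $\xi_2,\dots,\xi_T$ be independent, where $\xi_t$ has law $\mu_t$ on a Polish space $\Xi_t$. We also allow a known parameter $\xi_1$ in a Polish space $\Xi_1$. We speak of a *model* when $\Xi_1$ is a single point, and of a *family* of models in general. Write $\xi_{s,t}=(\xi_s,\dots,\xi_t)$, and likewise for other sequences.

The stage-$t$ decision $x_t$ lies in a compact box $B_t$ and costs $c_t^\top x_t$. At the history $h=(\xi_{1,t},x_{1,t-1})$, it must belong to

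$$G_t(h)=\Big\{x_t\in B_t \;\Big|\; \textstyle\sum_{s\le t}A_{ts}x_s\le b_t\Big\}.$$

Let $H_t$ be the set of stage-$t$ histories whose decisions satisfy the constraints of the earlier stages.

**Assumption 1 (bounded data and relatively complete recourse).** *The data $A_{ts},b_t,c_t$ are bounded Borel functions of $\xi_{1,t}$, and $G_t(h)\neq\emptyset$ for all $t$ and $h\in H_t$.*

This assumption is part of the meaning of "model" and "family" below. Since the data may depend on all of $\xi_{1,t}$, they need not be independent across stages.

A *plan* at stage $t$ is a sequence $X=(X_t,\dots,X_T)$ in which $X_s$ is a $B_s$-valued Borel function of $\xi_{t+1,s}$. In particular, $X_t$ is constant. Identifying plans that agree almost surely, we obtain a bounded, closed, convex subset $\mathcal P_t$ of a separable $\mathcal L^2$ space. We give $\mathcal P_t$ the weak topology, which is compact and metrizable and has the same Borel sets as the norm topology.

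By Fubini's theorem, a plan $X\in\mathcal P_t$ with $t<T$ amounts to a point of $B_t$ and a Borel map $Y:\Xi_{t+1}\to\mathcal P_{t+1}$, defined up to null sets. We write $X[\xi]$ for a version of $Y(\xi)$ that is jointly Borel in $(X,\xi)$. To obtain one, fix an $\mathcal L^2$-dense sequence of such maps, and let $Y^j$ be its first member within $2^{-j}$ of $Y$. Put $X[\xi]=\lim_jY^j(\xi)$ where this norm limit exists, and use a fixed plan elsewhere.

The stage-$t$ objective is

$$f_t(h,X)=\rho\Big(\textstyle\sum_{s\ge t}c_s^\top X_s\Big),$$

computed with $\xi_{1,t}$ fixed by $h$. It is Borel in $h$, and convex and norm continuous in $X$. Hence it is jointly Borel, and weakly lower semicontinuous in $X$.

### 2.3 Multilevel recourse problems

**Definition 2 (multilevel model).** *Put $S_T(h)=G_T(h)$. For $t=T-1,\dots,1$ and $h\in H_t$, define*

$$
\begin{aligned}
F_t(h)&=\big\{X\in\mathcal P_t \;\big|\; X_t\in G_t(h),\ X[\xi]\in S_{t+1}(h,X_t,\xi)\text{ for }\mu_{t+1}\text{-a.e. }\xi\big\},\\
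v_t(h)&=\inf\{f_t(h,X)\mid X\in F_t(h)\},\\
S_t(h)&=\{X\in F_t(h)\mid f_t(h,X)=v_t(h)\}.
\end{aligned}
$$

Here "a.e." means outside a Borel null set. For finitely supported laws, this is the system (18), (20), (21) in the report version of Eckstein et al. (2016), with $\rho$ applied to the conditional distribution of the remaining cost. Our main question concerns the following statement, which is immediate for finite trees.

**Definition 3.** *$\mathrm{FEAS}_T(\rho)$ is the statement that every $T$-stage model with $S_t(h)\ne\emptyset$ for all $t\ge2$ and all $h\in H_t$ has $F_1\neq\emptyset$.*

### 2.4 Projective sets

In Polish spaces, the $\Sigma^1_1$ or *analytic* sets are the projections of Borel sets. The $\Pi^1_m$ sets are the complements of $\Sigma^1_m$ sets, and the $\Sigma^1_{m+1}$ sets are the projections of $\Pi^1_m$ sets. A set in any of these classes is *projective*. We use the following facts, with references to Kechris (1995). In them, $\mu$ is any Borel probability measure.

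- **(F1)** $\Sigma^1_m$ and $\Pi^1_m$ are closed under Borel preimages and countable unions and intersections. Both lie in $\Sigma^1_{m+1}\cap\Pi^1_{m+1}$, and $\Sigma^1_m$ is closed under projection (§37.A). Some analytic subsets of $[0,1]$ are not Borel (14.2).
- **(F2)** A Borel set with compact sections has a Borel projection (18.18).
- **(F3)** Analytic sets are $\mu$-measurable. If a Borel set $R$ has a nonempty section $R_\xi$ for $\mu$-a.e. $\xi$, then some Borel map $Y$ satisfies $Y(\xi)\in R_\xi$ a.e. (21.10, 18.1).
- **(F4)** The quantifier "for $\mu$-a.e. $\xi$" preserves the Borel sets and the $\Pi^1_1$ sets (17.25, 29.26).
- **(F5)** Every $\Pi^1_1$ relation contains a function with the same domain and a $\Pi^1_1$ graph (Kondô's theorem, 36.14).

The quantifier in (F4) also takes $\Pi^1_m$ into $\Sigma^1_{m+1}$. Indeed, it asserts that there is a null $G_\delta$ set outside which every $\xi$ has the given property, and the codes of null $G_\delta$ sets form a Borel set.

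## 3 Upper Bounds for Multilevel Models

We identify $F_t$ and $S_t$ with their graphs. In the next result, assertions about stages with index below 1 are vacuous.

**Proposition 4.** *For every $\rho$ and every family of models:*

*(a) For $t\in\{T-1,T-2\}$, both $v_t$ and $S_t$ are Borel, and every $S_t(h)$ is nonempty.*

*(b) $F_{T-3}$ is Borel with nonempty values, $F_{T-4}$ is $\Pi^1_1$, and all $F_t$ and $S_t$ are projective.*

*(c) Let $t=T-2-m$ with $m\ge1$. If $m\le3$ or all the laws $\mu_s$ are discrete, then $\{h\mid v_t(h)<\tau\}$ is $\Sigma^1_m$ for every $\tau\in\mathbb R$.*

*Proof.* If $S_{t+1}$ is Borel with nonempty values, then so is $F_t$, by (F3) and (F4). Suppose that each $F_t(h)$ is also compact. Then the minimum defining $v_t(h)$ is attained. Moreover, $\{v_t\le\tau\}$ is the projection of the Borel set $F_t\cap\{f_t\le\tau\}$, whose sections are compact. By (F2), $v_t$ is Borel, and hence so is $S_t$. Thus (a) only requires compactness of $F_{T-1}(h)$ and $F_{T-2}(h)$.

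The set $F_{T-1}(h)$ is convex and norm closed, so it is weakly compact. Next fix $h\in H_{T-2}$. For each $\xi\in\Xi_{T-1}$, the set

$$\mathcal C_\xi=\{(x,Y)\mid x\in G_{T-2}(h),\ Y\in F_{T-1}(h,x,\xi)\}$$

is convex and norm closed. The objective $f_{T-1}((h,x,\xi),Y)$ does not depend on $x$, so we write it as $f_\xi(Y)$. It follows that $x\mapsto v_{T-1}(h,x,\xi)$ is finite and convex on the polytope $G_{T-2}(h)$. It is therefore upper semicontinuous there (Rockafellar 1970, Theorems 10.2 and 20.5).

Let $X^j\in F_{T-2}(h)$ converge weakly to $X$, so that their first components $x^j$ converge to that of $X$, say $x$. By Mazur's lemma, convex combinations $\bar X^j$ of $X^j,X^{j+1},\dots$ converge to $X$ in norm. Along a subsequence, $\bar X^j[\xi]\to X[\xi]$ in norm for a.e. $\xi$. For a.e. $\xi$, we then have $(x,X[\xi])\in\mathcal C_\xi$ and

$$f_\xi(X[\xi])=\lim f_\xi(\bar X^j[\xi])\le\limsup_j v_{T-1}(h,x^j,\xi)\le v_{T-1}(h,x,\xi).$$

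Hence $X\in F_{T-2}(h)$, which proves (a).

For the remaining parts, observe that $\{v_t<\tau\}$ is the projection of $F_t\cap\{f_t<\tau\}$, and that

$$X\in S_t(h)\iff X\in F_t(h)\ \text{ and no }X'\in F_t(h)\text{ has }f_t(h,X')<f_t(h,X).$$

So if $F_t$ is $\Pi^1_{m-1}$ (meaning Borel when $m=1$), then $\{v_t<\tau\}$ is $\Sigma^1_m$ and $S_t$ is $\Pi^1_m$.

By (a), $F_{T-3}$ is Borel with nonempty values. Therefore $S_{T-3}$ is $\Pi^1_1$, and so is $F_{T-4}$ by (F4). Then $S_{T-4}$ is $\Pi^1_2$, so $F_{T-5}$ and $\{v_{T-5}<\tau\}$ are $\Sigma^1_3$. Continuing in this way, all the sets are projective.

For discrete laws, "a.e." is a countable intersection over the atoms. In that case $F_t$ is $\Pi^1_m$ whenever $S_{t+1}$ is, and (c) follows for all $m$ by induction. □

## 4 A Class of Compact Multilevel Programs

To obtain matching lower bounds, we first study deterministic problems whose last level is constrained by an arbitrary closed set.

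> **Problem Class $\mathrm{CMP}(n)$: Compact Multilevel Programming**
>
> **Parameter:** An integer $n\ge2$.
>
> **Variables:** $w=(w_1,\dots,w_n)$, where $w_1,\dots,w_{n-1}\in[0,1]$ and $w_n$ lies in a unit cube of some finite dimension.
>
> **Data:** Affine functions $\ell_1,\dots,\ell_n$ of $w$ with values in $[0,1]$, and a closed set $C$ of pairs $(a,w)$ with $a\in[0,1]$. Every $(a,w_{1,n-1})$ must extend to a point of $C$.
>
> **Problem:** Given $a$, solve level 1 of the system
>
> $$\begin{aligned}\Gamma_n(a,w_{1,n-1})&=\operatorname*{Arg\,min}_{w_n}\{\ell_n(w)\mid(a,w)\in C\},\\ \Gamma_t(a,w_{1,t-1})&=\operatorname*{Arg\,min}_{w_{t,n}}\{\ell_t(w)\mid w_t\in[0,1],\ w_{t+1,n}\in\Gamma_{t+1}(a,w_{1,t})\}.\end{aligned}$$

**Proposition 5.** *Let $m\ge1$, and let $D\subseteq[0,1]$ be $\Sigma^1_m$. There is an instance of $\mathrm{CMP}(m+1)$ in which all the sets $\Gamma_t(\cdot)$ are nonempty, and whose optimal value is $0$ for $a\in D$ and $1$ otherwise. Its dimensions and objectives depend only on $m$.*

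*Proof.* The projections defining the projective classes may be taken along the irrational numbers of $[0,1]$, and an analytic set is such a projection of a relatively closed set. The irrationals form a $G_\delta$ set. Thus there is a $G_\delta$ set $U\subseteq[0,1]^{m+1}$ with

$$a\in D\iff\exists w_1\,\neg\exists w_2\cdots\neg\exists w_m\ \ (a,w_{1,m})\in U.\tag{2}$$

Write the complement of $U$ as a union of closed sets $E_1,E_2,\dots$. Put $n=m+1$ and $w_n=(z,\beta)$. Let $C$ consist of the points at which either

- $z=0$ and $\beta\in\{0,1\}$, or
- $z=2^{-i}$, $\beta=1$, and $(a,w_{1,m})\in E_i$, for some $i\ge1$.

This set is closed, since limits with $i\to\infty$ are of the first kind. Take $\ell_n=1-z$, $\ell_m=\beta$, and $\ell_t=1-\ell_{t+1}$ for $t<m$.

If $(a,w_{1,m})\in U$, then $\Gamma_n=\{(0,0),(0,1)\}$. Otherwise $\Gamma_n$ is a single point with $\beta=1$. So level $m$ has value 0 exactly when some $w_m$ gives a point of $U$. A level $t<m$ has value 0 exactly when some $w_t$ makes the value of level $t+1$ equal to 1. These objectives take only the values 0 and 1 at feasible points, so every optimum is attained. The result now follows from (2). □

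## 5 Representation by AVaR and MSD Models

Fix a standard $\rho$ and an instance of $\mathrm{CMP}(n)$, and put $k=n+1$ and $T=n+2$. We construct a $T$-stage family with parameter $\xi_1=a$. Its first $n$ stages imitate the levels of the instance, and its last two test membership in $C$. All norms in this section are maximum norms.

### 5.1 A linear test for a closed set

Append a variable $s\in[0,1]$ to $w$, and write $u=(w,s)$. Let $q_1,q_2,\dots$ be a computable list of the rational points of the cube containing $u$, with each point listed infinitely often. Define

$$\varphi(u)=\sum_{i\ge1}2^{-i}\|u-q_i\|,\qquad \widehat C=\{(a,w,s)\mid(a,w)\in C,\ s=\varphi(w,s)\}.$$

The variable $s$ will cancel the expected cost of the test. Since $\varphi$ is continuous with values in $[0,1]$, the equation $s=\varphi(w,s)$ has a solution for every $w$. Thus $\widehat C$ is closed and projects onto $C$.

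Let $r_i(a)\in[0,1]$ be the distance from $(a,q_i)$ to $\widehat C$. We use two properties of these numbers:

$$(a,u)\in\widehat C\ \Longrightarrow\ r_i(a)\le\|u-q_i\|\ \text{ for all }i,\tag{3}$$

$$(a,u)\notin\widehat C,\ y\in(0,1]\ \Longrightarrow\ y\,r_i(a)>\|u-q_i\|\ \text{ for some }i.\tag{4}$$

The first is immediate. For the second, let $\delta>0$ be the distance from $(a,u)$ to $\widehat C$, and choose $i$ with $\|u-q_i\|<y\delta/2$. Then $r_i(a)\ge\delta/2$.

### 5.2 The scenario tree

Let $\bar\eta=1$ for $\mathrm{AVaR}_\alpha$ and $\bar\eta=1+1/\gamma$ for $\mathrm{MSD}_\gamma$. Put $M=\bar\eta+2$ and $K=M+3$. Choose a probability $\bar p$ and fixed costs $d_1,\dots,d_k$ as follows:

| Risk measure | $\bar p$ | $d_t$ for $t<k$ | $d_k$ |
|---|---|---|---|
| $\mathrm{AVaR}_\alpha$ | $\min\{\alpha,1-\alpha\}$ | $2Kt$ | $2Kk$ |
| $\mathrm{MSD}_\gamma$ | $1/3$ | $K(2t-1)$ | $K(5k-1)/2$ |

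The family has the following structure.

- Each stage $t=2,\dots,T$ reveals a coin $\varepsilon_t\in\{0,1\}$ with $\mathrm P\{\varepsilon_t=1\}=\bar p$. A history is *active* if all its coins equal 1.
- Stage $T$ also reveals $J$, uniform on $\{0,\dots,k\}$, and $I$, with $\mathrm P\{I=i\}=2^{-i}$. All these random variables are independent.
- Stage $t<n$ chooses $w_t$. Stage $n$ chooses $(w_n,s)$, and stage $k$ chooses $y\in[0,1]$. These stages have no costs, and no constraints besides the variable bounds.
- Stage $T$ chooses $\theta\in[0,1]$ subject to
$$\theta\ge\|u-q_I\|,\qquad\theta\ge r_I(a)\,y.\tag{5}$$
- Stage $T$ also has a variable $\zeta$, which is the only cost. If the first zero coin is $\varepsilon_{t+1}$, we require $\zeta=d_t$. If all coins equal 1, we require
$$\zeta=K(2J+1)+\Delta,\qquad\Delta=g_J-g_{J+1}+\mathbf 1_{\{J=k\}}(\theta-s),\tag{6}$$
where $g_0=g_k=g_{k+1}=0$, $g_t=\ell_t(w)$ for $1\le t<n$, and $g_n=\ell_n(w)+M(1-y)$.

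All these constraints are linear, and $\theta=1$ always satisfies (5). Assumption 1 therefore holds once $\zeta$ is given a large enough interval. The data are continuous, since the noise is discrete and each $r_i$ is Lipschitz.

Fix an active history at a stage $t\le k$ and any plan satisfying the linear constraints. There is only one active sequence of coins, so $w$, $s$, and $y$ have definite values along it. Let $\bar\theta$ be the conditional mean of $\theta$ given that all coins equal 1 and $J=k$.

**Proposition 6.** *There are constants $\kappa_t$, $\lambda_t>0$, and $\eta_t\in(0,\bar\eta]$, depending only on $\rho$, $n$, and $t$, such that every such plan has objective value*

$$f_t=\kappa_t+\lambda_t\big(g_t+\eta_t(\bar\theta-s)\big).\tag{7}$$

*Proof.* All probabilities and expectations are conditional on the history. Set $\Delta=0$ on inactive outcomes, and write $\zeta=\zeta^0+\Delta$. Then $\zeta^0$ does not depend on the decisions, and $|\Delta|\le M+1=K-2$.

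Put $\tau_t=2Kt$ and $\pi_t=\bar p^{\,T-t}/(k+1)$. On active outcomes we have $|\zeta^0-\tau_t|\ge K$, and $\zeta^0>\tau_t$ exactly when $J\ge t$. The differences in (6) telescope, giving

$$\mathbb E\Delta=\pi_t(\bar\theta-s),\qquad\mathbb E\big[\Delta\,\mathbf 1_{\{\zeta^0>\tau_t\}}\big]=\pi_t(g_t+\bar\theta-s).\tag{8}$$

For $\mathrm{AVaR}_\alpha$, we have $\zeta=d_t=\tau_t$ with probability at least $1-\bar p$. Hence

$$\mathrm P\{\zeta>\tau_t\}\le\bar p\le\alpha\le1-\bar p\le\mathrm P\{\zeta\ge\tau_t\},$$

so $\tau_t$ attains the minimum in (1). The same holds for $\zeta^0$. Since $\zeta-\tau_t$ and $\zeta^0-\tau_t$ have the same sign, (8) yields

$$\mathrm{AVaR}_\alpha(\zeta)=\mathrm{AVaR}_\alpha(\zeta^0)+(\pi_t/\alpha)(g_t+\bar\theta-s).$$

This is (7) with $\eta_t=1$.

For $\mathrm{MSD}_\gamma$, we first check that $\mathbb E\zeta^0=\tau_t$. The mean of $K(2J+1)$ is $K(k+1)$, so this follows by backward induction from

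$$\tfrac13K(k+1)+\tfrac23d_k=\tau_k,\qquad\tfrac13\tau_{t+1}+\tfrac23d_t=\tau_t\quad(t<k).$$

Every value of $\zeta^0$ is either an odd multiple of $K$ or equal to $d_k$, and $d_k\ge K(2k+1)$ because $k\ge3$. Thus $|\zeta^0-\tau_t|\ge K$ on all outcomes. As $|\Delta-\mathbb E\Delta|\le K-1$, the signs of $\zeta-\mathbb E\zeta$ and $\zeta^0-\tau_t$ agree. With $\sigma_t=\mathrm P\{\zeta^0>\tau_t\}$, equation (8) gives

$$\mathrm{MSD}_\gamma(\zeta)=\mathrm{MSD}_\gamma(\zeta^0)+\gamma\pi_tg_t+\pi_t(1+\gamma-\gamma\sigma_t)(\bar\theta-s).$$

This is (7) with $\lambda_t=\gamma\pi_t$ and $\eta_t=1+1/\gamma-\sigma_t$. □

### 5.3 Solving the constructed models

**Proposition 7.** *The constructed family has the following properties.*

*(a) Optimal plans exist at all inactive histories and at all histories of stage $k$.*

*(b) At an active history of stage $t\le n$, the values of $w_{t,n}$ that optimal plans choose along the active path are exactly the elements of $\Gamma_t(a,w_{1,t-1})$.*

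*(c) After a positive affine rescaling of the cost, depending only on $\rho$ and $n$, the value $v_1(a)$ equals the optimal value of the $\mathrm{CMP}(n)$ instance.*

*These conclusions hold for any Borel functions $r_i:[0,1]\to[0,1]$ satisfying (3) and (4).*

*Proof.* At an inactive history the cost is constant, so every plan satisfying the linear constraints is optimal. The noise is discrete, so plans on different branches can be combined freely.

At an active history of stage $k$, we have $g_k=0$, so by (7) the problem is to minimize $\bar\theta$. For a given $y$, the least value permitted by (5) is

$$\sum_i2^{-i}\max\{\|u-q_i\|,\ y\,r_i(a)\}.$$

This is at least $\varphi(u)$, with equality at $y=0$. Hence optimal plans exist, and all have $\bar\theta=\varphi(u)$. This proves (a). By (3), every $y\in[0,1]$ occurs in an optimal plan if $(a,u)\in\widehat C$. By (4), only $y=0$ does so otherwise.

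Stage $n$ therefore minimizes

$$\ell_n(w)+M(1-y)+\eta_n\big(\varphi(u)-s\big)$$

over $(w_n,s)$ and the values of $y$ just described. If $(a,u)\notin\widehat C$, this quantity is at least $M-\bar\eta=2$. If $(a,u)\in\widehat C$, its minimum over $y$ is $\ell_n(w)\le1$. Since $\widehat C$ projects onto $C$, statement (b) holds for $t=n$, and every optimal plan has $\bar\theta=s$.

For $t<n$, it follows from (7) that every feasible plan has objective $\kappa_t+\lambda_t\ell_t(w)$. Backward induction gives (b). Finally, replacing the cost $\zeta$ by $(\zeta-\kappa_1)/\lambda_1$ changes no solution set, because $\rho$ is coherent. This gives (c). □

We use the rescaled cost from now on. As a first example, take $n=2$, $C=\{w_1w_2=0\}$, $\ell_2=1-w_2$, and $\ell_1=(w_1+w_2)/2$. The infimum at level 1 is zero and is not attained. We obtain a four-stage model with no optimal plan and, by adding a trivial initial stage, an infeasible five-stage model. Thus the existence statements in Proposition 4 cannot be extended to earlier stages, and some hypothesis like that of Definition 3 is necessary.

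## 6 Complexity of the Optimal Value

**Proposition 8.** *Let $\rho$ be standard and $T\ge4$. For $D\subseteq[0,1]$, the following are equivalent.*

*(a) $D$ is $\Sigma^1_{T-3}$.*

*(b) $D=\{a\mid v_1(a)<\tau\}$ for some $\tau$ and some $T$-stage family with $\Xi_1=[0,1]$ and discrete laws.*

*(c) There is a $T$-stage family with $\Xi_1=[0,1]$, discrete laws, continuous data, and all $S_t(h)$ nonempty, such that $v_1=0$ on $D$ and $v_1=1$ elsewhere.*

*Proof.* Propositions 5 and 7, with $m=T-3$, show that (a) implies (c). Taking $\tau=1/2$ shows that (c) implies (b). Proposition 4(c) shows that (b) implies (a). □

The optimal value can therefore fail to be Borel with only four stages. This has a statistical consequence. Fix the data of a model and finitely supported laws $\mu_2,\dots,\mu_{T-1}$, and let $v(\mu)$ be its optimal value when $\mu_T=\mu$. A *consistent estimator* is a sequence of Borel functions $\hat v_N$ of $N$ independent samples of $\xi_T$ that converges in probability to $v(\mu)$ for every $\mu$.

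**Corollary 9.** *Let $\rho$ be standard. In the setting just described, every three-stage model has a consistent estimator, and some four-stage model has none.*

*Proof.* For the second claim, apply Propositions 5 and 7 to an analytic set $D$ that is not Borel. Let the last stage observe $(\varepsilon_4,J,q_I,r_I(a))$ in place of $(\varepsilon_4,J,I)$. The data are then fixed functions of the observations, and $a$ enters only through the last-stage law $\mu^a$. We have $v(\mu^a)=\mathbf 1_{\{a\notin D\}}$.

For any estimator, the probability under $\mu^a$ that $\hat v_N>1/2$ is a countable sum of Borel functions of $a$. Consistency would make these probabilities converge pointwise to $\mathbf 1_{\{a\notin D\}}$. Then $D$ would be Borel, a contradiction.

For the first claim, we use the familiar device of relaxing the follower's optimality by a vanishing tolerance. Let $Q(x_1,x_2,\xi_2,\xi_3)$ be the optimal value of the last-stage linear program. By monotonicity of $\rho$, we may assume that the last-stage cost equals $Q$. What remains is a vector $x$, consisting of $x_1$ and one $x_2$ for each second-stage scenario, which ranges over a polytope.

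Let $\psi(x)$ be the first-stage objective, and let $e(x)\ge0$ be the largest amount by which a second-stage objective exceeds its optimal value. Since $Q$ is continuous in the decisions, $\psi$ and the second-stage objectives are continuous. The second-stage optimal values are upper semicontinuous, as in Proposition 4, so $e$ is lower semicontinuous. By compactness,

$$V(\delta)=\min\{\psi(x)\mid e(x)\le\delta\}\ \longrightarrow\ V(0)=v(\mu)\qquad(\delta\downarrow0).$$

Let $\hat\psi$ and $\hat e$ be the same functions under the empirical law. The sets $\{\xi_3\mid Q\le\tau\}$, indexed by $(x_1,x_2,\xi_2,\tau)$, are preimages of a semialgebraic family under finitely many data maps. They therefore form a Vapnik–Chervonenkis class (Stengle and Yukich 1989), so their empirical probabilities have uniform error $O_{\mathrm P}(N^{-1/2})$.

Costs are bounded, and standard measures are Lipschitz with respect to the $\mathcal L^1$ distance between distribution functions. Hence, with probability tending to one, $\hat\psi$ and $\hat e$ are uniformly within $\delta_N=N^{-1/3}$ of $\psi$ and $e$. On that event, $\hat v_N=\min\{\hat\psi(x)\mid\hat e(x)\le\delta_N\}$ satisfies

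$$V(2\delta_N)-\delta_N\le\hat v_N\le V(0)+\delta_N.$$

This estimator is semialgebraic in the sampled data, so it is Borel, and it is consistent. □

The construction can also be made effective. Call a model *computable* if it has countably many scenarios and an algorithm outputs the exact rational probability and data of each.

**Corollary 10.** *Let $\rho$ be standard with a rational parameter. From any $\Sigma^1_m$ sentence of second-order arithmetic, $m\ge1$, one can effectively construct a computable $(m+3)$-stage model whose optimal value is attained, and equals $0$ if the sentence is true and $1$ otherwise.*

*Proof.* Put the sentence in the normal form

$$\exists W_1\,\neg\exists W_2\cdots\neg\exists W_m\ \forall i\,\exists j\ R(i,j,W_{1,m}),$$

where the $W_t$ range over subsets of $\mathbb N$ and $R$ is computable (Rogers 1967, Chapter 16). Identify subsets of $\mathbb N$ with points of the Cantor set $\mathcal K$. In Proposition 5, suppress $a$ and let $E_1,E_2,\dots$ enumerate the sets

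$$\{w_{1,m}\in\mathcal K^m\mid\forall j\ \neg R(i,j,w_{1,m})\},$$

$$\{w_{1,m}\mid w_{1,t-1}\in\mathcal K^{t-1},\ \operatorname{dist}(w_t,\mathcal K)\ge2^{-i}\},$$

over all $i$ and all $t\le m$ with $m-t$ even. With this choice, the first level to leave $\mathcal K$ receives objective value 1. So (2) expresses the given sentence.

These sets are effectively closed, uniformly in their indices: one can enumerate rational open boxes whose union is the complement. The same then holds for $C$ and, since $\varphi$ is computable, for $\widehat C$.

Let $r_i$ be the largest $r\in\{1,\frac12,\dots,\frac1i\}$ such that the first $i$ boxes enumerated for $\widehat C$ cover the closed $r$-ball about $q_i$ in the cube. Put $r_i=0$ if there is none. Then (3) holds. Property (4) follows from compactness of these balls and the fact that each rational point is listed infinitely often. All other data are rational, so Proposition 7 completes the proof. □

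For example, "some subset of $\mathbb N$ is not constructible" is a $\Sigma^1_3$ sentence (Jech 2003, Chapter 25). The corresponding computable six-stage model has optimal value 1 in Gödel's constructible universe $L$, and optimal value 0 after a Cohen real is added. Its scenarios, probabilities, and coefficients are the same in both.

## 7 Feasibility with General Distributions

We now determine the status of $\mathrm{FEAS}_T(\rho)$. One further statement is needed.

**(PS)** *For every projective $R\subseteq[0,1]^2$ whose sections $R_a$ are all nonempty, some Borel function $Y$ satisfies $Y(a)\in R_a$ for Lebesgue-a.e. $a$.*

**Proposition 11.** *The following are theorems of ZFC.*

*(a) For every $\rho$, $\mathrm{FEAS}_T(\rho)$ holds when $T\le5$.*

*(b) For every $\rho$, if all $\Sigma^1_2$ subsets of $[0,1]$ are Lebesgue measurable, then $\mathrm{FEAS}_6(\rho)$ holds.*

*(c) For every $\rho$, (PS) implies $\mathrm{FEAS}_T(\rho)$ for all $T$.*

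*(d) For standard $\rho$ and $T\ge5$, $\mathrm{FEAS}_T(\rho)$ implies that all $\Sigma^1_{T-4}$ subsets of $[0,1]$ are Lebesgue measurable. It suffices to assume $\mathrm{FEAS}_T(\rho)$ for models with continuous data in which $\xi_2$ is uniform on $[0,1]$ and the later noise is discrete.*

*Proof.* For (a)–(c), take a model satisfying the hypothesis of Definition 3, and fix $x_1\in G_1$. It suffices to find a Borel map $Y$ with $Y(\xi)\in S_2(x_1,\xi)$ for $\mu_2$-a.e. $\xi$. For $T\le4$, this follows from Proposition 4(a) and (F3).

Suppose that $v_2(x_1,\cdot)$ is $\mu_2$-measurable. Choose a Borel function $\tilde v$ equal to it a.e., and put

$$R=\{(\xi,X)\mid X\in F_2(x_1,\xi),\ f_2((x_1,\xi),X)\le\tilde v(\xi)\}.$$

Then $R_\xi=S_2(x_1,\xi)\ne\emptyset$ for a.e. $\xi$.

When $T=5$, the strict sublevel sets of $v_2$ are analytic by Proposition 4(c), so the supposition holds. By Proposition 4(b), $R$ is Borel. Then (F3) supplies $Y$, proving (a).

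The hypotheses of (b) and (c) extend from Lebesgue measure to $\mu_2$. To see this, treat the countably many atoms separately, and apply the isomorphism theorem for measures (Kechris 1995, 17.41) to the nonatomic part.

When $T=6$, the strict sublevel sets of $v_2$ are $\Sigma^1_2$, so the hypothesis of (b) makes $v_2(x_1,\cdot)$ measurable. Now $R$ is $\Pi^1_1$. By (F5), it contains an a.e. defined function with a $\Pi^1_1$ graph. Preimages of open sets under this function are $\Sigma^1_2$, and hence measurable. The function thus agrees a.e. with a Borel map, proving (b).

For (c), the set $S_2$ is projective by Proposition 4(b), and $\mathcal P_2$ is Borel isomorphic to a Borel subset of $[0,1]$. So (PS) supplies $Y$.

For (d), let $D\subseteq[0,1]$ be $\Sigma^1_{T-4}$. Take the $(T-1)$-stage family given by Proposition 8(c). Precede it by a trivial stage, and let its parameter be $a=\xi_2$, uniform on $[0,1]$. In the resulting $T$-stage model every recourse problem has an optimal solution, and $v_2(a)=\mathbf 1_{\{a\notin D\}}$. If $X$ is a feasible plan, the Borel function $a\mapsto f_2(a,X[a])$ equals $v_2(a)$ almost everywhere. Hence $D$ is measurable. □

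**Corollary 12.** *For standard $\rho$, $\mathrm{FEAS}_6(\rho)$ holds if and only if all $\Sigma^1_2$ subsets of $[0,1]$ are Lebesgue measurable. Moreover, for any fixed standard $\rho$ with a rational parameter:*

*(a) If ZFC is consistent, it neither proves nor refutes $\mathrm{FEAS}_6(\rho)$.*

*(b) For each $T\ge7$, ZFC together with $\mathrm{FEAS}_T(\rho)$ is consistent if and only if ZFC together with the existence of an inaccessible cardinal is consistent.*

*Proof.* The equivalence combines parts (b) and (d) of Proposition 11.

The axiom of constructibility yields a nonmeasurable $\Sigma^1_2$ set (Jech 2003, Chapter 25). Martin's axiom with the negation of the continuum hypothesis makes all $\Sigma^1_2$ sets measurable (Martin and Solovay 1970). Each of these hypotheses is consistent relative to ZFC, which gives (a).

For $T\ge7$, Proposition 11(d) shows that $\mathrm{FEAS}_T(\rho)$ makes all $\Sigma^1_3$ sets measurable. By Shelah (1984), $\aleph_1$ is then inaccessible in $L$. Conversely, from an inaccessible cardinal, Solovay (1970, Theorem 2, with property (5) of Theorem 1) constructs a model of ZFC with the following property. Every family of nonempty sets of reals that is indexed by the reals and definable from a countable sequence of ordinals has an almost everywhere Borel selection. Thus (PS) holds in that model, and Proposition 11(c) applies. □

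Projective determinacy also implies (PS), since it makes projective sets measurable and gives them projective uniformizations (Kechris 1995, §§38–39). Under that axiom, $\mathrm{FEAS}_T(\rho)$ holds for every horizon.

## 8 Modeling Implications and Concluding Remarks

Finiteness of the probability space is a substantive assumption in multilevel risk modeling. The obstruction in Proposition 11(d) cannot be removed by admitting universally measurable plans or changing conventions about null sets. Each recourse problem there has countably many scenarios and an unambiguous optimal value, and it is this value that may fail to be measurable.

Corollary 9 is the result closest to practice. From four stages on, boundedness and relatively complete recourse cannot support a general convergence theorem for sample average approximation, or for any other Borel procedure based on samples. A modeler who regards a finite tree as an approximation must rely on further structure in the application. Our examples are deliberately constructed, and they do not show that typical instances behave badly.

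The lower bounds use three features of the model: ties are resolved in favor of earlier stages, the coefficient of an earlier decision in (5) is random, and the risk measure is affine on suitable regions. We have not determined the thresholds for pessimistic tie-breaking, for randomness confined to right-hand sides, or for general coherent risk measures. These cases are natural places to look for conditions under which sampling remains valid at longer horizons.
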